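\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\newcommand{\duple}{\textbf{DUPLE}\xspace}
\newcommand{\dame}{\textbf{DAME}\xspace}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stabilizing Deep Networks on Non-decomposable Measures:\\ A Proof without Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

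\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the stabilization theorem of Sanyal, Kumar, Kar, Chawla and Sebastiani for \duple, a primal-dual method that trains deep networks on concave non-decomposable performance measures. The original proof relies on the duality between smoothness and strong convexity and on a forward regret analysis of follow-the-leader. Ours needs neither: the dual variable is a gradient evaluated at a running average, so it travels only a bounded distance during the second half of any run. The argument (i) improves the rate from $O(\sqrt{\log T/T})$ to $O(1/\sqrt T)$, which is tight, (ii) gives explicit constants, and (iii) extends to mini-batches. We also give a short proof of the companion guarantee for pseudolinear measures.
\end{abstract}

\section{Introduction}
When labels are imbalanced, a classifier is often judged by a nonlinear function of its true positive and true negative rates. Such a measure is not an average over data points, so ordinary stochastic gradient training does not apply to it. The \duple algorithm of Sanyal et al.~\cite{Sanyal18} instead ascends a weighted sum of the two rates, and revises the weights after every step.

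Since the objective keeps changing, it is not obvious that the steps ever become small. The main theorem of \cite{Sanyal18}, Theorem~1 there, says that they do. For a concave $L'$-smooth link function and any step length $\eta<2/L$, one of the first $T$ gradients has norm $O(\sqrt{L'\log T/T})$. Its proof treats the weights as the moves of an online learner. We show that this viewpoint can be dropped. Between times $k$ and $2k$ the weights make $k$ moves of size $O(1/k)$, so they change the objective by $O(1)$ in total, and the textbook analysis of gradient ascent goes through.\\

\textbf{Our Contributions}
\begin{enumerate}
\item We prove the \duple theorem from first principles, for the same algorithm, link functions and step lengths. Appendix~\ref{app:main} contains the whole proof, apart from the one-line ascent inequality~\eqref{eq:ascent}.
\item The proof removes the factor $\log T$, and we show that the resulting rate is tight.
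\item We prove the mini-batch extension, which \cite{Sanyal18} asserts without proof.
\item For completeness, we also prove the other guarantee of \cite{Sanyal18}, for the \dame algorithm.
\end{enumerate}

\section{Related Work}
Primal-dual methods for concave measures were developed for linear models by Narasimhan et al.~\cite{Narasimhan15}, and extended to nested measures by Kar et al.~\cite{Kar16}. Those analyses need rewards that are concave in the model. Two lines of work without this restriction are closest to ours.
\begin{enumerate}
\item Sanyal et al.~\cite{Sanyal18} give the only earlier proof of the theorem that we know of (we refer throughout to the arXiv version). They sum the ascent inequality over the whole run, and bound the effect of the dual updates by $O(L'\log T)$. This bound is invoked rather than derived. To derive it along their lines, one subtracts the conjugate of the link from their objective, which is otherwise linear in the dual variable. One then uses the strong concavity of the conjugate of a smooth concave function, followed by the analysis of follow-the-leader on strongly convex losses (see Saha et al.~\cite{Saha12}). We keep their potential function and ascent inequality, and dispense with all three of these steps.
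\item Fahrbach et al.~\cite{Fahrbach23} and Iwakiri et al.~\cite{Iwakiri24} study gradient methods on non-convex objectives whose drift is given externally. Splitting a step into progress and drift, as we do, is standard there; see \cite[Theorem~3.1]{Iwakiri24}.
\end{enumerate}
Our other ingredients are also known. The closed form of the dual step is the equality case of the Fenchel--Young inequality, and such closed forms are used in \cite{Kar16} to implement updates. Evaluating an outer gradient at a running average is the idea behind stochastic compositional gradient descent~\cite{Wang17}. Discarding the first half of a run to save a logarithm is familiar from suffix averaging~\cite{Rakhlin12}. Our contribution is to observe that these elementary facts suffice here. None of our proofs relies on a result from the cited works.

\section{Problem Setting}
\label{sec:setting}
We follow the setting of \cite{Sanyal18}. Models $\vw$ range over a Euclidean space, and a network assigns the score $f(\vx;\vw)$ to a point $\vx$ with label $y\in\{-1,+1\}$. Given a reward function $r$ and the proportion $p\in(0,1)$ of positives, put
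\[
r^+(\vw;\vx,y)=\frac{r(f(\vx;\vw),y)}{p}\,\mathbb{I}\{y=1\},\qquad
r^-(\vw;\vx,y)=\frac{r(f(\vx;\vw),y)}{1-p}\,\mathbb{I}\{y=-1\}.
\]
Let $R_S(\vw)\in\bR^2$ be the average of $(r^+,r^-)$ over a sample $S$. In the \emph{batch} setting, every sample $S_t$ is the whole training set $S$, which contains both classes, and we write $R=R_S$. In the \emph{mini-batch} setting, each $S_t$ consists of $b$ fresh i.i.d.\ draws from a fixed distribution, and $R=\E R_{S_t}$. The coordinates of $R=(P,N)$ are the surrogates for the two rates. They need not be concave in $\vw$.

Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. For such a function $h$, the derivative of $s\mapsto h(\vw+s\nabla h(\vw))$ at $s\ge0$ is at least $(1-Ls)\norm{\nabla h(\vw)}^2$. Integrating gives the usual ascent inequality
\begin{equation}
\label{eq:ascent}
h(\vw+\eta\nabla h(\vw))-h(\vw)\ \ge\ \eta\Big(1-\frac{L\eta}{2}\Big)\norm{\nabla h(\vw)}^2 .
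\end{equation}

\subsection{Performance Measures}
\noindent\textbf{Concave Performance Measures}: These have the form $\Psi(R(\vw))$ for a concave link $\Psi:\bR^2\to\bR$. The conjugate of the link is $\Psi^*(\valpha)=\inf_{\vu}\{\ip{\valpha}{\vu}-\Psi(\vu)\}$.\\

\noindent\textbf{Pseudolinear Performance Measures}: These have the form $\cP=\cP_{\va}/\cP_{\vb}$, where $\cP_{\va}$ and $\cP_{\vb}$ are affine functions of $R(\vw)$. The F-measure is an example.

\section{Guarantees for Deep Optimization Algorithms}

\subsection{\duple: Stabilization for Concave Performance Measures}
Algorithm~\ref{algo:duple} restates \duple. The primal step is the explicit gradient step analyzed in \cite[Appendix~A]{Sanyal18}, and $\vmu^t$ is the vector written there as $(r_+/n_+,\,r_-/n_-)$. We take an empty average to be zero.

\begin{algorithm}[t]
\caption{\duple \cite{Sanyal18}}
\label{algo:duple}
\begin{algorithmic}[1]
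\Require Step length $\eta$, initial model $\vw^0$, initial weights $\valpha^0=(0,0)$
\For{$t=1,2,\ldots$}
\State $\vw^t\gets\vw^{t-1}+\eta\,\nabla\ip{\valpha^{t-1}}{R_{S_t}}(\vw^{t-1})$ \Comment{Primal step}
\State $\mu^t_1\gets$ average of $r^+(\vw^s;\vx,y)$ over all $s\le t$ and all positives $(\vx,y)\in S_s$
\State $\mu^t_2\gets$ average of $r^-(\vw^s;\vx,y)$ over all $s\le t$ and all negatives $(\vx,y)\in S_s$
\State $\valpha^t\gets\arg\min_{\valpha}\{\ip{\valpha}{\vmu^t}-\Psi^*(\valpha)\}$ \Comment{Dual step}
\EndFor
\end{algorithmic}
\end{algorithm}

Write $g_t(\vw)=\ip{\valpha^t}{R(\vw)}$ for the augmented objective and $\nabla^t=\nabla g_t(\vw^t)$. The algorithm \emph{$\epsilon$-stabilizes} at time $t\ge1$ if $\norm{\nabla^t}\le\epsilon$. We make explicit two conventions on which the proof in \cite{Sanyal18} also depends.
\begin{enumerate}
\item[(A1)] Rewards are bounded, say $|r^\pm|\le B/2$. This holds for the sigmoidal reward of \cite{Sanyal18}, where $B$ is absorbed into the $O(\cdot)$ notation.
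\item[(A2)] The constant $L$ in the step length condition is a smoothness constant for the objectives $g_t$. This is how $L$ is used in the first inequality of the original proof. It holds, for instance, if $P$ and $N$ are $L$-smooth and the link is scaled so that $|\alpha^t_1|+|\alpha^t_2|\le1$.
\end{enumerate}
Section~\ref{sec:tight} shows that the original statement is false if either convention is dropped. Set
\[
G=\max_{\norm{\vu}\le B}\norm{\nabla\Psi(\vu)},\qquad
c=\eta\Big(1-\frac{L\eta}{2}\Big),\qquad
C=\frac{2B(G+L'B)}{c}.
\]
The following is our main result (see Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Let $\Psi$ be concave and $L'$-smooth, and run batch \duple with $0<\eta<2/L$. Then $\sum_{t=k}^{2k-1}\norm{\nabla^t}^2\le C$ for every $k\ge1$. In particular, for every $T\ge1$, some $t\in\{1,\ldots,T\}$ has $\norm{\nabla^t}\le\sqrt{2C/T}$, so \duple $\epsilon$-stabilizes within $\lceil 2C/\epsilon^2\rceil$ iterations.
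\end{theorem}

This contains the bound $O(\sqrt{L'\log T/T})$ of \cite{Sanyal18}, since $2C\le(8B^2/c)\,L'\log T$ once $\log T\ge\max\{1,G/(L'B)\}$. The term involving $G$ bounds the values of the objective, which the original proof likewise absorbs into the logarithm.

Sanyal et al.\ prove the batch case and remark that sampling adds an error of order $1/\sqrt b$. Our argument confirms this (see Appendix~\ref{app:mini}). As they do, we take the individual rewards to be smooth with a common constant. By \eqref{eq:ascent} and (A1), their gradients are then uniformly bounded. So there is a finite $\sigma^2$ that bounds the variance of the one-point gradient $\nabla_{\vw}(\alpha_1r^++\alpha_2r^-)$ for all $\vw$ and all $\norm{\valpha}\le G$.

\begin{theorem}
\label{thm:mini}
For the same links and step lengths, mini-batch \duple satisfies, for every $k\ge1$,
\[
\frac1k\sum_{t=k}^{2k-1}\E\norm{\nabla^t}^2\le\frac Ck+\frac{L\eta^2\sigma^2}{2cb}.
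\]
Hence $\min_{1\le t\le T}\E\norm{\nabla^t}=O(1/\sqrt T+1/\sqrt b)$. The same rate holds for the sampled gradients $\widetilde\nabla^t=\nabla\ip{\valpha^t}{R_{S_t}}(\vw^t)$.
\end{theorem}

As in \cite{Sanyal18}, these results concern the gradient of the augmented objective rather than that of $\Psi\circ R$, and they do not cover non-smooth links such as $\min\{P,N\}$.

\subsection{\dame: Stationarity for Pseudolinear Performance Measures}
The second algorithm analyzed in \cite{Sanyal18} is a gradient version of Dinkelbach's method~\cite{Dinkelbach67}, built on the valuation $V(\vw,v)=\cP_{\va}(\vw)-v\,\cP_{\vb}(\vw)$. As there, we consider its batch fine-tuning phase. Each outer round sets $v_t=\cP(\vw^t)$ and obtains $\vw^{t+1}$ from $\vw^t$ by $T'\ge1$ gradient ascent steps of length $\eta$ on $V(\cdot,v_t)$.

Assume that $\cP_{\va}\le M$ and $\cP_{\vb}\ge m>0$, and put $\kappa=1+M/m$. Assume also that the initial level $v_0$ is nonnegative, and that $V(\cdot,v)$ is $L\kappa$-smooth at each level visited. Appendix~\ref{app:dame} proves the following.

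\begin{theorem}
\label{thm:dame}
Let $0<\eta<2/(L\kappa)$ and $c'=\eta(1-L\kappa\eta/2)$. Then $\norm{\nabla\cP(\vw^t)}\le\epsilon$ for some
\[
t\le\frac{2M}{c'm^2\epsilon^2}\le\frac{\kappa^2}{2mc'\epsilon^2}.
\]
For fixed $T'$, this amounts to $O(1/\epsilon^2)$ inner iterations.
\end{theorem}

The last bound is half of that in \cite[Theorem~2]{Sanyal18}. We follow the original idea of tracking the rising level $v_t$. The count in \cite{Sanyal18} implicitly uses an upper bound on $\cP_{\vb}$, which is not among the stated hypotheses, and ours avoids it.

\section{Tightness Results}
\label{sec:tight}
Take $w\in\bR$, $p=1/2$, and a training set with one point of each class, both having reward $\rho(w)$. Let $\Psi(u,v)=\lambda(u+v)/2$, which is concave and $L'$-smooth for every $L'$. Then $w^1=w^0$, and from time $1$ on, batch \duple is gradient ascent on $\lambda\rho$.\\

\noindent\textbf{The rate}: Given $T\ge1/(\eta L)$, let $a=(\eta T)^{-1/2}$, $\rho(w)=\sin(aw)$, $\lambda=1$ and $w^0=0$. Both conventions hold, with constants independent of $T$. Each step changes $aw$ by at most $\eta a^2=1/T$. Thus $|\nabla^t|\ge a\cos1\ge1/(2\sqrt{\eta T})$ for all $1\le t\le T$, matching Theorem~\ref{thm:main}.\\

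\noindent\textbf{Convention (A1)}: The smooth but unbounded reward $\rho(w)=w$, with $\lambda=1$, gives $\nabla^t=1$ for all $t\ge1$.\\

\noindent\textbf{Convention (A2)}: The reward $\rho(w)=\cos w$ is bounded and $1$-smooth. With $\lambda=\pi$, $\eta=1$ and $w^0=\pi/2$, the model alternates between $\pm\pi/2$, and $|\nabla^t|=\pi$ for all $t\ge1$. So $L$ must account for the scale of the link.

\begin{thebibliography}{9}
\bibitem{Dinkelbach67} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13(7), 1967.
\bibitem{Fahrbach23} M.~Fahrbach, A.~Javanmard, V.~Mirrokni, P.~Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634, 2023.
\bibitem{Iwakiri24} H.~Iwakiri, T.~Kamijima, S.~Ito, A.~Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181, 2024.
\bibitem{Kar16} P.~Kar, S.~Li, H.~Narasimhan, S.~Chawla, F.~Sebastiani. Online optimization methods for the quantification problem. \emph{KDD}, 2016. arXiv:1605.04135.
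\bibitem{Narasimhan15} H.~Narasimhan, P.~Kar, P.~Jain. Optimizing non-decomposable performance measures: a tale of two classes. \emph{ICML}, 2015. arXiv:1505.06812.
\bibitem{Rakhlin12} A.~Rakhlin, O.~Shamir, K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012. arXiv:1109.5647.
\bibitem{Saha12} A.~Saha, P.~Jain, A.~Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.
\bibitem{Sanyal18} A.~Sanyal, P.~Kumar, P.~Kar, S.~Chawla, F.~Sebastiani. Optimizing non-decomposable measures with deep networks. arXiv:1802.00086, 2018. Journal version in \emph{Machine Learning} 107, 2018.
\bibitem{Wang17} M.~Wang, E.~X.~Fang, H.~Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming} 161, 2017. arXiv:1411.3803.
\end{thebibliography}

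\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{restated}
Let $\Psi$ be concave and $L'$-smooth, and run batch \duple with $0<\eta<2/L$. Then $\sum_{t=k}^{2k-1}\norm{\nabla^t}^2\le C$ for every $k\ge1$, and $\min_{1\le t\le T}\norm{\nabla^t}^2\le2C/T$ for every $T\ge1$.
\end{restated}
\begin{proof}
By the definition of $\Psi^*$, the dual step minimizes $\sup_{\vu}\{\Psi(\vu)-\ip{\valpha}{\vu-\vmu^t}\}$ over $\valpha$. This supremum is at least $\Psi(\vmu^t)$, with equality exactly when the concave function in braces has zero gradient at $\vu=\vmu^t$. Hence $\valpha^t=\nabla\Psi(\vmu^t)$.

The vector $\vmu^t$ is the mean of $\vz^1,\ldots,\vz^t$, where $\vz^s$ lists the two class-wise average rewards of round $s$ and has norm at most $B$. So $\norm{\valpha^t}\le G$, and for $t\ge k$,
\[
\norm{\valpha^{t+1}-\valpha^t}\le L'\norm{\vmu^{t+1}-\vmu^t}=L'\,\frac{\norm{\vz^{t+1}-\vmu^t}}{t+1}\le\frac{2L'B}{k}.
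\]
Let $F^t=g_t(\vw^t)$. Since $\norm{R}\le B$, we have $|F^t|\le GB$. Applying \eqref{eq:ascent} to the step $\vw^{t+1}=\vw^t+\eta\nabla^t$ gives
\begin{equation}
\label{eq:step}
F^{t+1}-F^t=\big[g_t(\vw^{t+1})-g_t(\vw^t)\big]+\ip{\valpha^{t+1}-\valpha^t}{R(\vw^{t+1})}\ \ge\ c\norm{\nabla^t}^2-\frac{2L'B^2}{k}.
\end{equation}
Adding the $k$ inequalities for $t=k,\ldots,2k-1$ yields $c\sum_{t=k}^{2k-1}\norm{\nabla^t}^2\le2GB+2L'B^2$, which is the first claim. For the second, take $k=\lceil T/2\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mini}}
\label{app:mini}
\begin{proof}
We still have $\valpha^t=\nabla\Psi(\vmu^t)$, the bound $|F^t|\le GB$, and the identity in \eqref{eq:step}. We estimate the two terms of that identity in expectation, for $t\ge k$.

The primal step is $\vw^{t+1}=\vw^t+\eta\vd^t$ with $\vd^t=\nabla\ip{\valpha^t}{R_{S_{t+1}}}(\vw^t)$. Given $S_1,\ldots,S_t$, the vector $\vd^t$ has mean $\nabla^t$ and variance at most $\sigma^2/b$. By the smoothness of $g_t$,
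\[
\E\big[g_t(\vw^{t+1})-g_t(\vw^t)\big]\ge\E\Big[\eta\ip{\nabla^t}{\vd^t}-\frac{L\eta^2}{2}\norm{\vd^t}^2\Big]\ge c\,\E\norm{\nabla^t}^2-\frac{L\eta^2\sigma^2}{2b}.
\]

Let $n_s$ be the number of positives in $S_s$. Rewards lie in $[-B/2,B/2]$, so, reading $0/0$ as $0$,
\[
|\mu_1^{t+1}-\mu_1^t|\le B\,\frac{n_{t+1}}{n_1+\cdots+n_{t+1}}.
\]
The $t+1$ ratios $n_s/(n_1+\cdots+n_{t+1})$ are identically distributed and sum to at most $1$. Each therefore has mean at most $1/(t+1)$. The same holds for negatives, and so $\E\norm{\valpha^{t+1}-\valpha^t}\le2L'B/k$. Summing over $t=k,\ldots,2k-1$ as before proves the displayed bound of the theorem. Jensen's inequality gives the rate for $\E\norm{\nabla^t}$.

Finally, let $J$ bound the operator norm of the Jacobian of every $R_S$, and let $\Lambda$ be a smoothness constant for every $\ip{\valpha}{R_S}$ with $\norm{\valpha}\le G$. Both are finite by the discussion preceding the theorem. The vectors $\widetilde\nabla^{t+1}$ and $\vd^t$ use the same sample, so
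\[
\norm{\widetilde\nabla^{t+1}}\le(1+\eta\Lambda)\norm{\vd^t}+J\norm{\valpha^{t+1}-\valpha^t}.
\]
Take expectations, use $\E\norm{\vd^t}\le\E\norm{\nabla^t}+\sigma/\sqrt b$, and average over $t=k,\ldots,2k-1$ with $k=\lfloor T/2\rfloor$ and $T\ge2$. This proves the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:dame}}
\label{app:dame}
\begin{proof}
Write $\cP_{\vb}(\vw^t)=mx_t$, so that $x_t\ge1$. We have $V(\vw^t,v_t)=0$, and the quotient rule gives $\nabla_{\vw}V(\vw^t,v_t)=mx_t\nabla\cP(\vw^t)$. Apply \eqref{eq:ascent} to the first inner step. The later inner steps cannot decrease the valuation, so
\begin{equation}
\label{eq:dame}
c'm^2x_t^2\norm{\nabla\cP(\vw^t)}^2\le V(\vw^{t+1},v_t)=mx_{t+1}(v_{t+1}-v_t).
\end{equation}
Thus $0\le v_0\le v_1\le\cdots\le M/m$, and consequently $V(\cdot,v_t)\le M$.

Suppose that $\norm{\nabla\cP(\vw^t)}>\epsilon$ for $t=0,\ldots,n$, and put $K=M/(c'm^2\epsilon^2)$. The inequality in \eqref{eq:dame} at $t=n$ gives $x_n\le x_n^2\le K$. Moreover, $x_t^2/x_{t+1}\ge2x_t-x_{t+1}\ge1+x_t-x_{t+1}$. Dividing \eqref{eq:dame} by $c'm^2\epsilon^2x_{t+1}$ and summing therefore gives
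\[
K\ge\frac{v_n-v_0}{c'm\epsilon^2}\ge\sum_{t=0}^{n-1}\frac{x_t^2}{x_{t+1}}\ge n+x_0-x_n\ge n+1-K.
\]
So the first index $t$ with $\norm{\nabla\cP(\vw^t)}\le\epsilon$ is at most $2K$. The second bound follows from $\kappa^2\ge4M/m$.
\end{proof}

\end{document}
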